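# A Short Proof of the Complexity Bound for Hybrid Grover–ADMM in Cardinality-Constrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cardinality-constrained risk parity is a quartic binary optimization problem. Yuan, Wu, Chen, Cheng and Barnes treated it by placing Grover search inside the alternating direction method of multipliers (ADMM). They proved that $\mathcal O\big(n^6k^{3/2}/(\epsilon^2\delta)\big)$ iterations give an $\epsilon$-stationary point with consistency error below $\epsilon+\delta$. We give a short proof of a stronger statement. At the penalty scale of their theorem, with a suitable explicit constant, the binary iterate never changes and the other variables follow an affine contraction. The same algorithm therefore stops after $\mathcal O(\log(2n/\epsilon))$ iterations, with no non-degeneracy assumption on the covariance matrix. Their query bound follows. The proof also shows that, in this regime, the algorithm returns its initial portfolio.

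## I. Introduction

Choosing exactly $k$ out of $n$ items is a basic task in portfolio design, sparse regression and network analysis. Its feasible set is

$$\mathcal S=\{x\in\{0,1\}^n:\ \mathbf 1^\top x=k\},\qquad 1\le k\le n .$$

Yuan *et al.* [1] run Grover adaptive search (GAS) [2, 3] directly on $\mathcal S$. They combine it with a three-block ADMM of the kind studied by Gambella and Simonetto [4], and apply the result to the *risk parity model*

$$\min_{x\in\mathcal S}\ \sum_{i\ne j}\big(x_i(\Sigma x)_i-x_j(\Sigma x)_j\big)^2+\lambda\Big(\tfrac12x^\top\Sigma x-\mu^\top x\Big).\tag{1}$$

Here $\Sigma\succeq0$ is a covariance matrix, $\mu$ is a vector of returns, and $\lambda>0$.

Their main guarantee is the iteration bound of [1, Theorem 12], from which their total query count is derived. Its proof adapts the nonconvex ADMM theory of Wang, Yin and Zeng [5]. It uses two descent estimates, coercivity, upper and lower bounds on the augmented Lagrangian, a subgradient estimate, and a separate bound on the final multiplier. We know of no other proof.

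In this article, we read the theorem directly from the update formulas. The continuous iterate stays close to the binary one, while distinct points of $\mathcal S$ are at least $\sqrt2$ apart. The penalty therefore makes every binary move too expensive, and what remains is a linear recurrence. No descent or coercivity argument is needed, and the polynomial bound becomes logarithmic.

Stalling of discrete ADMM has been observed before. Huang *et al.* [6] note that subdifferential stationarity is vacuous on a finite set, and that their stronger notion admits more points as the penalty grows. The closest work is that of Hossain and Fahim [7]. For a two-block scheme with an isotropic quadratic block, they characterize the stalling points and show that the residual decays geometrically once the bitstring is fixed. Chuklanov [8] gives a large-penalty condition under which infeasible binary states are fixed points of a three-block scheme. Eliminating the multiplier [5] and writing quadratic ADMM as a matrix recurrence [9] are standard techniques. Our contribution is to show that the penalty scale of [1] forces stalling from the first step, for every starting portfolio, and that this proves their theorem.

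Section II recalls the Grover step. Section III contains the whole proof of the iteration bound, and Sec. IV derives the query bound. Section V concludes. Appendix A, which the main proof does not use, treats smaller penalties and gives a short proof of the global convergence theorem of [1].

## II. Grover search with fixed cardinality

Theorem 1 of [1] is an instance of amplitude amplification [10, 11]. We include a precise form with the standard proof and claim no novelty for it.

Let $\emptyset\neq\mathcal F\subseteq\mathcal C\subseteq\{0,1\}^n$ and $M=|\mathcal F|$. Let $|s\rangle$ be the uniform superposition over $\mathcal C$, let $\hat O$ negate the basis states in $\mathcal F$, and put $\hat A=2|s\rangle\langle s|-\hat I$. For $\mathcal C=\mathcal S$ we have $|\mathcal C|=\binom nk$, and $|s\rangle$ is a Dicke state, which can be prepared with $\mathcal O(nk)$ gates [12].

**Theorem 1 (Constrained Grover search).** *Let $a=\arcsin\sqrt{M/|\mathcal C|}$. Measuring $(\hat A\hat O)^r|s\rangle$ gives each element of $\mathcal F$ with probability $\sin^2((2r+1)a)/M$. For $r=\lfloor\pi/(4a)\rfloor\le\frac\pi4\sqrt{|\mathcal C|/M}$, these probabilities sum to at least $1-M/|\mathcal C|$. With one extra qubit, $\lceil\pi/(4a)-\frac12\rceil$ rotations make each of them exactly $1/M$.*

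*Proof.* The case $\mathcal F=\mathcal C$ is trivial. Otherwise, consider the real plane spanned by the uniform superpositions over $\mathcal C\setminus\mathcal F$ and over $\mathcal F$. In this plane $\hat O$ reflects in the first axis, and $\hat A$ reflects in the line through $|s\rangle$, which lies at angle $a$. Their product rotates by $2a$, proving the formula. For $r=\lfloor\pi/(4a)\rfloor$, the final angle is within $a$ of $\pi/2$.

For $r=\lceil\pi/(4a)-\frac12\rceil$, put $a'=\pi/(4r+2)\le a$. Append to $|s\rangle$ a qubit with amplitude $\sin a'/\sin a$ on $|1\rangle$, and mark $\mathcal F\times\{1\}$. The same argument ends at angle $(2r+1)a'=\pi/2$. ∎

## III. The ADMM iteration for risk parity

Of the two assumptions in [1], we need only the first:

**(Data Boundedness)** $\|\mu\|_\infty\le c_1$ and $\Sigma_{ii}\le c_2$ for all $i$, where $c_1,c_2>0$.

We write $x,z$ for the variables $\mathbf x_1,\mathbf x_2$ of [1], and $\|\cdot\|$ for the Euclidean and operator norms. Set

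$$g(x,z)=\sum_{i\ne j}\big(x_i(\Sigma z)_i-x_j(\Sigma z)_j\big)^2,\qquad f(z)=\lambda\Big(\tfrac12z^\top\Sigma z-\mu^\top z\Big).$$

For penalties $\beta>\zeta>0$, the augmented Lagrangian is

$$\mathcal L_\beta(x,z,y,w)=\iota_{\mathcal S}(x)+g(x,z)+f(z)+\tfrac\zeta2\|y\|^2+w^\top(x-z-y)+\tfrac\beta2\|x-z-y\|^2,$$

where $\iota_{\mathcal S}$ is $0$ on $\mathcal S$ and $+\infty$ elsewhere.

> **Algorithm 1: Hybrid ADMM** ([1, Algorithm 2], with its iteration cap omitted).
>
> Start from any $x^0\in\mathcal S$, with $z^0=x^0$ and $y^0=w^0=0$. For $t=1,2,\dots$:
>
> 1. $x^{t}\in\arg\min_x\mathcal L_\beta(x,z^{t-1},y^{t-1},w^{t-1})$. This is the quantum step.
> 2. $z^{t}=\arg\min_z\mathcal L_\beta(x^{t},z,y^{t-1},w^{t-1})$.
> 3. $y^{t}=\arg\min_y\mathcal L_\beta(x^{t},z^{t},y,w^{t-1})$.
> 4. $w^{t}=w^{t-1}+\beta(x^{t}-z^{t}-y^{t})$.
> 5. If $(\beta+1)\|y^{t}-y^{t-1}\|<\epsilon$, stop and return $x^{t}$.

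We begin with two bounds on the data. Define

$$\kappa=4c_2^2+\lambda(c_1+c_2),\qquad K=\kappa\,n^3\sqrt k .$$

Let $P=I-\mathbf 1\mathbf 1^\top/n$, an orthogonal projection, and let $D_v=\operatorname{diag}(v)$. Since $\sum_{i\ne j}(v_i-v_j)^2=2n\|Pv\|^2$, we have

$$g(x,z)=2n\|PD_x\Sigma z\|^2=2n\|PD_{\Sigma z}\,x\|^2 .$$

Thus $g$ is convex in each argument, and

$$\nabla_xg=4n\,D_{\Sigma z}PD_{\Sigma z}\,x,\qquad \nabla_z(g+f)=b_x-A_x(x-z),$$

where $A_x=4n\,\Sigma D_xPD_x\Sigma+\lambda\Sigma\succeq0$ and $b_x=A_xx-\lambda\mu$.

Let $x\in\mathcal S$. From $\|\Sigma\|\le\operatorname{tr}\Sigma\le c_2n$ we get

$$\|b_x\|\le(4c_2^2n^3+\lambda c_2n)\sqrt k+\lambda c_1\sqrt n\le K.\tag{2}$$

If also $\|x-z\|\le1$, then $\|z\|\le2\sqrt n$. Since $|\Sigma_{ij}|\le c_2$, Cauchy–Schwarz gives $\|D_{\Sigma z}\|\le2c_2n$, so

$$\|\nabla_xg(x,z)\|\le16c_2^2n^3\sqrt k\le4K.\tag{3}$$

Next we solve the continuous steps. Put

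$$u^t=x^t-z^t,\qquad e^t=y^t-y^{t-1}.$$

The optimality condition of step 3 is $\zeta y^t=w^{t-1}+\beta(u^t-y^t)$, whose right side is $w^t$. Hence $w^t=\zeta y^t$ for all $t$, including $t=0$. The optimality conditions of steps 2 and 3 now read

$$b_{x^t}-A_{x^t}u^t=\zeta y^{t-1}+\beta(u^t-y^{t-1}),\qquad \beta(u^t-y^t)=\zeta e^t.\tag{4}$$

Equivalently,

$$u^t=(\beta I+A_{x^t})^{-1}\big(b_{x^t}+(\beta-\zeta)y^{t-1}\big),\qquad y^t=\frac{\zeta y^{t-1}+\beta u^t}{\beta+\zeta}.\tag{5}$$

The inverse has norm at most $1/\beta$, because $A_{x^t}\succeq0$. Four properties of the iteration follow.

**Proposition 2 (Confinement).** *For all $t$, $\|u^t\|\le K/\zeta$ and $\|y^t\|\le K/\zeta$.*

*Proof.* Both vectors vanish at $t=0$. If $\|y^{t-1}\|\le K/\zeta$, then Eqs. (2) and (5) give

$$\|u^t\|\le\frac{K+(\beta-\zeta)K/\zeta}{\beta}=\frac K\zeta .$$

The vector $y^t$ is a convex combination of $y^{t-1}$ and $u^t$, so it obeys the same bound. ∎

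**Proposition 3 (Freezing).** *If $\zeta\ge9K$, then step 1 always has the unique minimizer $x^0$.*

*Proof.* Iteration $t+1$ minimizes over $\mathcal S$ the function

$$\psi(v)=g(v,z^t)+\zeta\,v^\top y^t+\tfrac\beta2\|v-z^t-y^t\|^2,$$

which is $\beta$-strongly convex on $\mathbb R^n$. Proposition 2 gives $\|u^t\|,\|y^t\|\le1/9$. By Eq. (3) and $K\le\beta/9$,

$$\|\nabla\psi(x^t)\|=\|\nabla_xg(x^t,z^t)+\beta u^t-(\beta-\zeta)y^t\|\le4K+\tfrac{2}{9}\beta\le\tfrac23\beta .$$

Any other $v\in\mathcal S$ differs from $x^t$ in at least two coordinates, so $r=\|v-x^t\|\ge\sqrt2>4/3$. Therefore

$$\psi(v)-\psi(x^t)\ge-\tfrac23\beta r+\tfrac12\beta r^2>0 .$$

So $x^t$ is the unique minimizer, and $x^{t+1}=x^t$ for every $t$. ∎

**Proposition 4 (Contraction).** *Let $\theta=\beta/(\beta+\zeta)$. If $t\ge1$ and $x^{t+1}=x^t$, then $\|e^{t+1}\|\le\theta\|e^t\|$.*

*Proof.* Subtracting consecutive instances of Eq. (5) gives

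$$(\beta+\zeta)\,e^{t+1}=\big[\zeta I+(\beta-\zeta)\,\beta(\beta I+A_{x^t})^{-1}\big]e^t .$$

The bracket has norm at most $\zeta+(\beta-\zeta)=\beta$. ∎

The last property explains the stopping rule. It is the one computation we retain from [1].

**Proposition 5 (Subgradient bound, cf. [1, Proposition 7]).** *For $t\ge1$, some $d^t\in\partial\mathcal L_\beta(x^t,z^t,y^t,w^t)$ satisfies $\|d^t\|\le(\beta+1)\|e^t\|$.*

*Proof.* The point $x^t$ is isolated in $\mathcal S$, so $d^t=(0,\nabla_z\mathcal L_\beta,\nabla_y\mathcal L_\beta,\nabla_w\mathcal L_\beta)$ is a Fréchet, and hence a limiting, subgradient. By Eq. (4) and $w^t=\zeta y^t$,

$$\begin{aligned}
\nabla_z\mathcal L_\beta&=b_{x^t}-A_{x^t}u^t-w^t-\beta(u^t-y^t)=(\beta-\zeta)e^t,\\
\nabla_y\mathcal L_\beta&=\zeta y^t-w^t-\beta(u^t-y^t)=-\zeta e^t,\\
\nabla_w\mathcal L_\beta&=u^t-y^t=(\zeta/\beta)e^t .
\end{aligned}$$

The three norms sum to $(\beta+\zeta/\beta)\|e^t\|\le(\beta+1)\|e^t\|$. ∎

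These four properties give the main theorem.

**Theorem 6 (Iteration complexity).** *Assume Data Boundedness and let $0<\epsilon,\delta<1$. Take $\zeta=c_4n^3\sqrt k/\delta$ with $c_4>C_3:=9\kappa$, and $\beta=c_5\zeta$ with $c_5>1$. Then Algorithm 1 stops after*

$$T\le\Big\lceil(1+c_5)\ln\frac{K+1}{\epsilon}\Big\rceil=\mathcal O\Big(\log\frac{2n}{\epsilon}\Big)$$

*iterations. In particular, $T=\mathcal O\big(n^6k^{3/2}/(\epsilon^2\delta)\big)$. At termination, some $d^T\in\partial\mathcal L_\beta(x^T,z^T,y^T,w^T)$ has $\|d^T\|<\epsilon$, the consistency error satisfies $\|x^T-z^T\|<\delta$, and $x^T=x^0$.*

*Proof.* We have $K/\zeta<\delta/9$. Proposition 2 therefore gives the consistency bound, and Proposition 3 gives $x^t=x^0$ for all $t$.

Since $y^0=0$, Eqs. (2) and (5) give $\|e^1\|\le K/(\beta+\zeta)=\theta K/\beta$. Applying Proposition 4, with $K<\beta$ and $\theta=1-1/(1+c_5)$, yields

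$$(\beta+1)\|e^t\|\le(K+1)\,\theta^t<(K+1)\exp\Big(-\frac t{1+c_5}\Big).$$

So the stopping test is met no later than the stated iteration. Proposition 5 then gives $\|d^T\|<\epsilon$. ∎

Theorem 6 contains [1, Theorem 12]. That statement has an unspecified constant $C_3(\lambda,\epsilon,c_1,c_2)$, requires $c_5>\sqrt2$ and $\Sigma\succeq c_3I\succ0$, and gives the polynomial bound with consistency error below $\epsilon+\delta$. Remark 1 in Appendix A shows that nothing is lost through our choice of $C_3$.

## IV. Resource analysis

Step 1 minimizes a quadratic function over $\mathcal S$. GAS does this by keeping an incumbent, using the rotations of Sec. II to search for a strictly better string, and replacing the incumbent only when it finds one. On a set of size $N$ with $M$ minimizers, a uniformly random initial incumbent is improved to a minimizer after an expected $\mathcal O(\sqrt{N/M})$ oracle queries [2, 3].

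This is the cost per iteration used in [1]. Multiplying it by the bound of Theorem 6 gives

$$\mathcal O\left(\sqrt{\frac{\binom nk}{M}}\;\log\frac{2n}\epsilon\right)\ \subseteq\ \mathcal O\left(\sqrt{\binom nk}\,\frac{n^6k^{3/2}}{\sqrt M\,\epsilon^2\delta}\right)\tag{6}$$

quadratic-oracle queries, and the right side is the total claimed in [1]. The classical overhead is $\mathcal O(\log(2n/\epsilon))$ evaluations of Eq. (5), all with the same matrix.

By Proposition 3, every subproblem in fact has $M=1$. Moreover, if GAS starts from the incumbent $x^{t-1}$, it returns the exact minimizer with certainty under any query budget, including zero. With this start, Eq. (6) holds whether $M$ counts the minimizers of the subproblems or those of Eq. (1).

It follows that the guarantee says nothing about the quality of the portfolio. For example, take $\Sigma=I$, $k\le n/2$ and $\mu=c_1(\mathbf 1-x^0)$. On $\mathcal S$, the objective in Eq. (1) equals

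$$2k(n-k)+\tfrac12\lambda k-\lambda\mu^\top x .$$

The returned point $x^0$ is its unique maximizer, and its value exceeds the minimum by $\lambda c_1k$. This sharpens the caution in [1] that ADMM need not reach a global optimum. It does not affect the use of GAS alone for quadratic objectives.

## V. Conclusion

The iteration bound of [1] follows from an invariant ball, the spacing of the feasible set, and a linear contraction. This argument needs fewer hypotheses and gives a logarithmic number of iterations. It also shows that the stated stationarity and consistency guarantees can be met without quantum queries. For the quantum step to improve on the initial portfolio, the method must be run with $\zeta<9K$. Bounding the optimality gap in that range is a question we do not address.

## Appendix A: Arbitrary penalties

Theorem 10 of [1] asserts convergence without requiring $\zeta$ to be large, and is proved there through the Kurdyka–Łojasiewicz property. Proposition 4 makes that property unnecessary, because the binary iterate always freezes eventually. To show this we use the usual monotonicity of the Lagrangian [1, 5], obtained here by completing a square.

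**Theorem 7 (Global convergence).** *Let $\beta>\zeta>0$ and $\Sigma\succeq c_3I$ with $c_3>0$. From any initial point, and with any tie-breaking, the sequence generated by steps 1–4 converges to a stationary point of $\mathcal L_\beta$.*

*Proof.* After one iteration we have $x\in\mathcal S$ and $w=\zeta y$, so we may assume both at $t=0$. Eqs. (4) and (5) and Propositions 4 and 5 use nothing else about the initial point. For $x\in\mathcal S$,

$$\mathcal L_\beta(x,z,y,\zeta y)=g(x,z)+f(z)+\tfrac\zeta2\|x-z\|^2+\tfrac{\beta-\zeta}2\|x-z-y\|^2 .$$

Let $\Phi^t$ be this value at iteration $t$. Then $\Phi^t\ge\min f\ge-\lambda\|\mu\|^2/(2c_3)$.

Step 1 does not increase the value. Step 2 lowers it by at least $\frac\beta2\|z^t-z^{t-1}\|^2$, by strong convexity. Steps 3 and 4 together change only the last term, where by Eq. (4) they replace the vector $(1+\zeta/\beta)e^t$ by $(\zeta/\beta)e^t$. Hence

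$$\Phi^{t-1}-\Phi^t\ge\tfrac\beta2\|z^t-z^{t-1}\|^2+\tfrac{\beta-\zeta}2\|e^t\|^2.\tag{A1}$$

It follows that $z^t-z^{t-1}\to0$ and $e^t\to0$. Since $x^t=z^t+y^t+(\zeta/\beta)e^t$, we also have $x^t-x^{t-1}\to0$. The binary vector $x^t$ is therefore eventually constant.

By Proposition 4, $e^t$ then decays geometrically, so $y^t$ converges. So do $w^t=\zeta y^t$ and, by Eq. (5), $z^t$. The gradients in Proposition 5 tend to zero and are continuous in $(z,y,w)$ for fixed $x$. They thus vanish at the limit, where $0\in\partial\mathcal L_\beta$. ∎

**Remark 1 (Smaller constants).** Assume $\Sigma\succeq c_3I$, and keep the setting of Theorem 6 but allow any fixed $c_4>0$. The initialization of Algorithm 1 gives

$$\Phi^0=g(x^0,x^0)+f(x^0)\le2c_2^2n^3k+\tfrac12\lambda c_2nk+\lambda c_1k\le\kappa n^3k .$$

By Eq. (A1), each iteration that fails the stopping test lowers $\Phi$ by at least $(\beta-\zeta)\epsilon^2/\big(2(\beta+1)^2\big)$. Therefore

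$$T\le1+\frac{2(\beta+1)^2}{(\beta-\zeta)\epsilon^2}\Big(\kappa n^3k+\frac{\lambda c_1^2n}{2c_3}\Big)=\mathcal O\Big(\frac{n^6k^{3/2}}{\epsilon^2\delta}\Big).$$

Proposition 5 still gives $\|d^T\|<\epsilon$, and Proposition 2 gives $\|x^T-z^T\|<\delta$ as soon as $c_4>\kappa$.

Any constant $C_3$ supplied by the proof of [1, Proposition 11] exceeds $\kappa$, as one sees by taking $n=k=1$ and $\delta\to1$ in its final condition on $\zeta$. So the conclusion of [1, Theorem 12] is recovered for all of those constants as well. For them, the logarithmic bound and $x^T=x^0$ also hold whenever $\delta\le1/9$, since then $\zeta\ge9K$.
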